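# Conservation Laws and the Limits of Energy Decoupling in Dispersive Fibers with Distributed Brick-Walls Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lossless, noiseless Kerr fiber with nonzero second-order dispersion and an ideal distributed brick-walls filter is studied. It is known that $N$ channels of equal width with separately conserved energies can asymptotically occupy only a fraction $1/(2N)$ of their frequency span. We ask how much is gained by correcting each channel energy with a distance-independent Volterra series with bounded kernels. Every conserved series of this type is shown to be a linear combination of the Hamiltonian, the momentum and the channel energies, so exact conservation gains nothing. The corrected energies are then allowed to drift at a rate $O(E^{K+1})$, where $E$ is the signal energy. For arbitrary channel widths, the optimal filling efficiency is $1$ for $K=2$, $N^{-1/2+o(1)}$ for $K=3$, and $N^{-1+o(1)}$ for $K\ge4$. For equal widths, the constant $1/2$ can be raised to at least $2/3$ when $K=3$, and is optimal when $K\ge10$.

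**Index Terms**—Optical Kerr effect, conservation laws, four-wave mixing, Volterra series, Sidon sequences.

## I. Introduction

Four-wave mixing (FWM) moves energy between the channels of a fiber governed by the Nonlinear Schrödinger Equation (NLSE). García, Ghozlan and Kramer [1] showed that a distributed brick-walls filter conserves the total energy. They also showed that it conserves every channel energy precisely when the channels satisfy a Sidon condition, as in the FWM-free allocations of [2]. For $N$ channels of equal width, they found that the optimal spectral filling efficiency is asymptotic to $1/(2N)$.

The Sidon condition makes no use of dispersion. A dispersive fiber could conserve a nonlinearly corrected channel energy even when the energy itself fluctuates. Indeed, the unfiltered NLSE has a continuum of conserved quantities consisting of a weighted energy plus higher-order terms [3], [4]. Filtering need not destroy such structure, since a one-sided filter without dispersion gives the integrable cubic Szegő equation [5]. With both dispersion and a sharp frequency cutoff, the energy, momentum and Hamiltonian are known to be conserved (see, e.g., [6]), and the periodic one-sided model is studied in [7]. We know of no earlier classification of the invariants of the filtered fiber.

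We give this classification for Volterra series with bounded kernels, for any finite set of channels in a lossless fiber with nonzero second-order dispersion. The space of invariants has dimension at most $2+4/\eta$, where $\eta$ is the filling efficiency. We then bound the best efficiency when every corrected channel energy may drift at a rate $O(E^{K+1})$:

| Order | Channel widths | Optimal filling efficiency |
|---|---|---|
| $K=2$ | equal or arbitrary | $1$ (as a supremum) |
| $K=3$ | arbitrary | between $1/\sqrt{12N}$ and $O(\sqrt{(\log N)/N})$ |
| $K\ge4$ | arbitrary | between $(1/2-o(1))/N$ and $O(\sqrt{\log N}/N)$ |
| $K=3$ | equal | at least $(2/3-o(1))/N$ |
| $K\ge10$ | equal | $(1/2+o(1))/N$ |

The converses follow the principle of Zakharov and Schulman [8] that an invariant must respect every resonance with nonzero amplitude. The difficulty is that the relevant amplitudes cancel for the unfiltered NLSE, and we need resonances of arbitrarily high order. We show that an amplitude has a nonzero jump when an intermediate mixing product crosses a band edge. The case $K=2$ is the standard first step of the method of corrected energies [9].

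The model has no noise, and the constants in the drift rates depend on the channel plan. We make no claim about capacity.

Section II defines the model and its invariants. Section III classifies the invariants. Section IV treats decoupling of finite order, and Section V lists the remaining gaps.

## II. System Model

A *plan* consists of $N$ disjoint compact intervals $\mathcal W_n$ of positive width. Their union is $\mathcal W$, its interior is $\mathcal W^\circ$, and its boundary points are called *edges*. Let $H$ and $H_n$ be the indicator functions of $\mathcal W$ and $\mathcal W_n$. The span and the filling efficiency are
$$B=\max\mathcal W-\min\mathcal W,\qquad \eta=|\mathcal W|/B.$$

We use the model of [1] with no in-band loss, dispersion coefficient $\beta_2\ne0$ and nonlinear coefficient $\gamma\ne0$. After multiplying the distance by $\beta_2/2$, the spectrum $Q\in L^2(\mathcal W)$ obeys
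$$\partial_zQ(\omega)=j\omega^2Q(\omega)+jgH(\omega)\iint Q(x_1)Q(x_2)Q^*(x_1+x_2-\omega)\,dx_1dx_2 \tag{1}$$
where $g=\gamma/(2\pi^2\beta_2)\ne0$. Omitting a factor $1/(2\pi)$, we write $E_n=\int H_n|Q|^2$ and $E=\sum_nE_n$.

A list $p=(x_1,\dots,x_k;y_1,\dots,y_k)$ is *balanced* if $\sum x_i=\sum y_i$. For a function $h$, let
$$h[p]=\sum_ih(x_i)-\sum_ih(y_i).$$
The *mismatch* $\Omega(p)$ is $h[p]$ for $h(\omega)=\omega^2$. The *transfer vector* is $\chi(p)=(H_1[p],\dots,H_N[p])$. Exchanging the two sides of $p$ gives a list $\bar p$ with $h[\bar p]=-h[p]$.

A *quadruple* is a balanced list with $k=2$ and entries in $\mathcal W$. It is *interior* if its entries lie in $\mathcal W^\circ$. Every quadruple satisfies
$$\Omega(x_1,x_2;y_1,y_2)=-2(x_1-y_2)(x_2-y_2). \tag{2}$$

A Volterra term of degree $2k$ is
$$F_k(Q)=\frac1{(k!)^2}\int f_k(p)\prod_{i=1}^kQ(x_i)Q^*(y_i)\,dp. \tag{3}$$
The integral runs over the balanced lists in $\mathcal W^{2k}$, parametrized by $2k-1$ entries. The kernel $f_k$ is bounded, measurable, independent of $z$, and symmetric in the $x_i$ and in the $y_i$. In particular, $F_1=\int f_1(\omega)|Q(\omega)|^2d\omega$. Young's inequality gives $|F_k|\le CE^k$. Products such as $E^2$ would need delta functions in their kernels and are not of this form.

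**Definition 1.** The sum $F=F_1+\dots+F_K$ is an *invariant of order $K$* if there is a constant $C$ such that every solution of (1) satisfies
$$|dF/dz|\le CE^{K+1}. \tag{4}$$
A series $\sum_{k\ge1}F_k$ is an *invariant* if its $K$th partial sum is an invariant of order $K$ for every $K$. Convergence is not required.

**Definition 2.** A plan is *decoupled to order $K$* if, for every $n$, it has an invariant of order $K$ with $F_1=E_n$.

Such a plan satisfies $|E_n(z)-E_n(0)|\le C(E^2+E^{K+1}|z|)$ for $E\le1$. The energy-decoupled plans of [1] are decoupled to every order.

## III. Conservation Laws

### A. Equations for the Kernels

Write a balanced list as $(\sigma_i,\omega_i)_{i\in I}$, where $|I|=2k$ and the sign $\sigma_i$ is $+1$ on the left side and $-1$ on the right. A set $A\subset I$ is a *block* if $\sigma_A=\sum_{i\in A}\sigma_i$ equals $\pm1$. For a block, define
$$\omega_A=\sigma_A\sum_{i\in A}\sigma_i\omega_i,\qquad D_A=\sigma_A\sum_{i\in A}\sigma_i\omega_i^2-\omega_A^2.$$
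A common shift of the frequencies does not change $D_A$. The complement $A^c$ is a block of the opposite sign, and
$$\omega_{A^c}=\omega_A,\qquad D_A-D_{A^c}=\sigma_A\Omega(p). \tag{5}$$

Let $p/A$ be the balanced list in which $A$ is merged into one entry $(\sigma_A,\omega_A)$. For a partition $\pi$ of $I$ into blocks, $p/\pi$ is obtained by merging each block. We write $f(p)$ for the kernel of the appropriate degree, with $f(\omega;\omega)=f_1(\omega)$. Kernels are zero if an entry lies outside $\mathcal W$.

**Lemma 1.** *$F$ is an invariant of order $K$ if and only if, for $2\le k\le K$ and almost every balanced $p\in\mathcal W^{2k}$,*
$$\Omega(p)f(p)+2g\sum_{\text{blocks }A,\ |A|=3}\sigma_AH(\omega_A)f(p/A)=0. \tag{6}$$
*If this holds with $K\ge2$, then $f_1$ agrees almost everywhere with a continuous function on $\mathcal W$.*

*Proof.* The part of $dF/dz$ of degree $2k$ comes from the linear term of (1) acting on $F_k$ and the cubic term acting on $F_{k-1}$. The cubic term can act on $k-1$ factors of either sign. Symmetrization averages over the $k\binom k2$ three-element blocks of that sign. With the normalization in (3), this produces the factor $k^2(k-1)/(k\binom k2)=2$. The kernel of this part is therefore $j$ times the left side of (6).

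By scaling $Q$, (4) holds exactly when the parts of degree at most $2K$ vanish. By polarization, a part vanishes exactly when its kernel vanishes almost everywhere.

For $k=2$, (6) reads
$$\Omega(p)f_2(p)=2g\,f_1[p]. \tag{7}$$
By (2), almost everywhere within a channel,
$$|f_1(x+u)+f_1(x+v)-f_1(x+u+v)-f_1(x)|\le C|uv|.$$
Mollifying in $x$ and letting $u,v\to0$ shows that the distributional second derivative of $f_1$ is bounded in the open channel. Hence $f_1$ has a version that is continuous on the closed channel. ∎

We always use this continuous version. Next, define $J_A=1$ for singletons and, for larger blocks,
$$J_A=H(\omega_A)\hat J_A,\qquad \hat J_A=\frac{2g}{D_A}\sum_{\{A_1,A_2,A_3\}}J_{A_1}J_{A_2}J_{A_3}. \tag{8}$$
The sum runs over the unordered partitions of $A$ into three blocks. This is the usual recursion for the amplitudes of mixing products, analogous to that of Berends and Giele [10].

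**Lemma 2.** *An invariant of order $K$ satisfies, for $2\le k\le K$ and almost every balanced $p\in\mathcal W^{2k}$,*
$$\sum_\pi f(p/\pi)\prod_{A\in\pi}J_A=0, \tag{9}$$
*where $\pi$ runs over all partitions of $I$ into blocks.*

*Proof.* Multiply the term of $\pi$ by
$$\Omega(p)=\Omega(p/\pi)+\sum_{A\in\pi}\sigma_AD_A.$$
In the first contribution, partitions with two blocks give zero. For the others, apply (6) to $p/\pi$. This is valid for almost every $p$, because $p\mapsto p/\pi$ is a linear surjection and only partitions with all $\omega_A\in\mathcal W$ contribute. In the second contribution, apply (8), noting that $D_A=0$ for singletons.

Both contributions become sums over pairs $(\pi,\pi')$, where $\pi'$ arises by merging three blocks of $\pi$ into a block $A$. The summand is
$$2g\,\sigma_AH(\omega_A)f(p/\pi')\prod_{A'\in\pi}J_{A'},$$
with a minus sign in the first sum and a plus sign in the second. The sums cancel, and $\Omega(p)\ne0$ almost everywhere. ∎

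### B. Resonances at a Band Edge

A *mixing tree* starts from a root frequency with sign $+1$ and grows by *expansions*. An expansion gives a leaf $\omega$ of sign $\sigma$ three children $(x_1,x_2;y)$ in $\mathcal W^\circ$, with signs $\sigma,\sigma,-\sigma$ and with $x_1+x_2-y=\omega$. The *size* of the tree is its number of expansions.

For a tree $T$, let $h[T]$ be the signed sum of $h$ over the leaves, and let $\Omega(T)$ be this sum for $h(\omega)=\omega^2$. An expansion adds $\sigma h[x_1,x_2;y,\omega]$ to $h[T]$.

**Lemma 3.** *Let $T$ and $T'$ be mixing trees of sizes $m,m'\ge1$, rooted at the same edge $e$, with $\Omega(T)=\Omega(T')$. Then every invariant of order $K\ge m+m'+1$ satisfies $f_1[T]=f_1[T']$.*

*Proof.* Form a balanced list from the leaves of $T$ and the sign-reversed leaves of $T'$, indexed by the blocks $S$ and $S'$, respectively. It has zero mismatch and length $2k$, where $k=m+m'+1\ge3$. We must show that $f_1[\cdot]$ vanishes on it. Call a block *proper* if $3\le|A|\le2k-3$. Both $S$ and $S'$ are proper.

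*Step 1) Reduction to a generic list.* Let $L$ be the affine space of lists with $\omega_S=\omega_{S'}=e$. In the coordinates $\xi_i=\omega_i-e$, the mismatch on $L$ is $\sum\sigma_i\xi_i^2$. With respect to this form, $L$ is the orthogonal complement of the indicator vectors of $S$ and $S'$. These vectors are orthogonal and have squared lengths $1$ and $-1$. Thus $\Omega|_L$ is nondegenerate, with signature $(k-1,k-1)$.

Such a form is irreducible, and its real zero set $Z$ is a smooth hypersurface away from the origin. A polynomial on $L$ that is not a multiple of $\Omega|_L$ therefore vanishes only on a closed, nowhere dense subset of $Z$. We apply this to two kinds of polynomials.

- Let $A\ne S,S'$ be proper and let $e'$ be an edge. The affine function $\omega_A-e'$ is nonconstant on $L$, since the indicator of $A$ is not a combination of those of $S$ and $S'$.
- Let $A$ be proper, and let $\Psi$ be a nonzero shift-invariant polynomial in $(\omega_i)_{i\in A}$. The block $A$ contains at most one of $S,S'$, so any values on $A$ extend to a point of $L$ after a common shift. Hence $\Psi|_L\ne0$. Since $|A|<\dim L$, the polynomial $\Psi|_L$ is constant along some direction, and so are all its factors. The nondegenerate form $\Omega|_L$ cannot be one of them.

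Perturb the list slightly within $Z$ so that no proper block other than $S,S'$ has its frequency at an edge. The non-root frequencies of both trees remain in $\mathcal W^\circ$. Near the new list, all factors $H$ in the recursion for $\hat J_S$ are constant. Hence $\hat J_S/(2g)^m$ is a sum of products of $m$ factors $1/D_A$, taken over a fixed set of trees. This set is nonempty because it contains the shape of $T$.

The resulting rational function is not identically zero. To see this, evaluate it formally at $\omega_i=\sigma_i$. There $D_A=1-|A|^2<0$, so all its terms have the same sign. The same holds for $\hat J_{S'}$. The numerators of these two functions, and every $D_A$ with $A$ proper, are thus polynomials of the second kind.

A further perturbation gives $p^0\in Z$, arbitrarily close to the original list, such that:

1. all entries lie in $\mathcal W^\circ$, and $S,S'$ are the only proper blocks whose frequency is an edge;
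2. $D_A\ne0$ for every proper block;
3. $\hat J_S\hat J_{S'}\ne0$.

Since $f_1$ is continuous, it suffices to prove $f_1[p^0]=0$.

*Step 2) Singular terms.* Let $p$ range over all balanced lists near $p^0$. By property 2, the terms of (9) are bounded, except possibly those with $\pi=\{\{i\},I\setminus\{i\}\}$. By (5), $D_{I\setminus\{i\}}=-\sigma_i\Omega(p)$. Multiplying (9) by $\Omega(p)$ gives, almost everywhere,
$$\sum_{i\in I}\sigma_if_1(\omega_i)M_i(p)=O(|\Omega(p)|),\qquad M_i=D_{I\setminus\{i\}}J_{I\setminus\{i\}}. \tag{10}$$
Unrolling (8) yields
$$M_i(p)=(2g)^{k-1}\sum_{\text{trees}}\ \prod_{\text{inner branches}}\frac{H(\omega_A)}{D_A}. \tag{11}$$
The sum runs over the unrooted trees with leaf set $I$ and inner vertices of degree four in which each inner branch splits $I$ into two blocks. In each factor, $A$ is the side that does not contain $i$, and it is proper. The set of trees does not depend on $i$.

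*Step 3) The jump.* Let $p\to p^0$ through lists satisfying (10), once with $\omega_S\in\mathcal W^\circ$ and once with $\omega_S\notin\mathcal W$. By property 1, the factors $H$ in (11) are constant on each side. By (5), $D_A=D_{A^c}$ at $p^0$. Hence the two limits $M_{\rm in}$ and $M_{\rm out}$ of $M_i$ are independent of $i$, and (10) gives
$$M_{\rm in}f_1[p^0]=M_{\rm out}f_1[p^0]=0.$$
The limits differ by the trees with a branch that separates $S$ from $S'$. Their sum factorizes:
$$M_{\rm in}-M_{\rm out}=\frac{(D_S\hat J_S)(D_{S'}\hat J_{S'})}{D_S}\ne0.$$
Therefore $f_1[p^0]=0$. ∎

Cross-phase modulation lets us join unrelated quadruples into one tree.

**Lemma 4.** *Let $m\ge2$. Let $p_1$ be a quadruple whose last entry is an edge $e$ and whose other entries lie in $\mathcal W^\circ$. Let $p_2,\dots,p_m$ be interior quadruples. If $\sum_{i=1}^m\Omega(p_i)=0$, then every invariant of order $K\ge2m$ satisfies $\sum_{i=1}^mf_1[p_i]=0$.*

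*Proof.* Let $T$ be the expansion of $e$ by $p_1$, so that $h[T]=h(e)+h[p_1]$. Let $t_i$ be the last entry of $\bar p_i$, and choose a small $u$ with $e+u\in\mathcal W^\circ$.

To build $T'$, expand $e$ into $(e+u,t_2;t_2+u)$. For each $i\ge3$, expand the leaf $e+u$ into $(e+u,t_i;t_i)$. Finally, expand each positive leaf $t_i$ by $\bar p_i$. The tree $T'$ has size $2m-2$, and
$$h[T']=h(e+u)+h(t_2)-h(t_2+u)-\sum_{i\ge2}h[p_i].$$
Thus $\Omega(T)-\Omega(T')=O(|u|)$. By (2), $\Omega(p_1)$ has a nonzero derivative in its first entry. We can therefore obtain $\Omega(T)=\Omega(T')$ by shifting the first and third entries of $p_1$ by $O(|u|)$. Apply Lemma 3 and let $u\to0$. ∎

### C. Classification of the Invariants

Let $\mathcal P=\int\omega|Q|^2$ be the momentum. The Hamiltonian $\mathcal H$ is $F_1+F_2$ with $f_1=\omega^2$ and $f_2=2g$. Define
$$\mathcal A=\{a\in\mathbb C^N: a\cdot\chi(p)=0\text{ for every interior quadruple }p\}.$$
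We use Freiman's lemma [11, Lemma 5.13]: a finite subset $X$ of a real vector space with affine dimension $r-1$ satisfies
$$|X+X|\ge r|X|-\binom r2\ge\frac r2|X|. \tag{12}$$

**Theorem 5.** *For every plan, the invariants of (1) in the sense of Definition 1 are exactly*
$$c\mathcal H+b\mathcal P+\sum_na_nE_n,\qquad b,c\in\mathbb C,\quad a\in\mathcal A. \tag{13}$$
*Furthermore, $\dim\mathcal A\le4/\eta$.*

*Proof.* The kernels of (13) satisfy (7). They satisfy (6) for $k=3$ because complementary blocks cancel, and trivially for $k\ge4$.

Conversely, consider an invariant and any finite family of interior quadruples with total mismatch zero. Choose an edge $e$, a point $y\in\mathcal W^\circ$, and a small $u$ with $e+u\in\mathcal W^\circ$. Add the quadruples $(e+u,e+u;e+2u,e)$ and $(y+u,y-u;y,y)$, whose mismatches cancel. Lemma 4 and $u\to0$ show that $f_1[\cdot]$ sums to zero over the original family.

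It follows that $f_1[p]=\phi(\Omega(p))$ on interior quadruples, for some bounded function $\phi$. The domain of $\phi$ contains an interval around zero, where $\phi$ is additive and hence equals $cs$ for a constant $c$. Every $s$ in the domain satisfies $\phi(s)=m\phi(s/m)$ for large integers $m$, so $\phi(s)=cs$ throughout.

The continuous function $h=f_1-c\omega^2$ now has $h[p]=0$ on all interior quadruples. The quadruples $(x+u,x-u;x,x)$ show that $h$ is affine on each channel. The quadruples $(x+u,y;y+u,x)$ show that all slopes agree. Thus $h=b\omega+a_n$ on $\mathcal W_n$, with $a\in\mathcal A$. Since (6) determines all higher kernels from $f_1$, the invariant equals (13).

For the dimension bound, let $d=\dim\mathcal A$. Write a real basis of $\mathcal A$, starting with the all-ones vector, as the columns of a matrix. Let $V\subset\mathbb R^d$ be the set of its rows. For $v\in V$, let $U_v$ be the union of the open channels with row $v$. By the definition of $\mathcal A$, the sets
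$$Y_s=\bigcup_{v+v'=s}(U_v+U_{v'}),\qquad s\in V+V,$$
are disjoint. They lie in an interval of length $2B$.

Let $V_t=\{v:|U_v|>t\}$ be nonempty, with linear rank $r$ and hence affine dimension $r-1$. Choose $d-r$ elements of $V$ that are independent modulo the span of $V_t$. They give translates of $V_t$ that are disjoint from each other and from $V_t+V_t$. With (12), this yields $|V_t+V|\ge d|V_t|/2$. Since $|Y_s|>t$ for $s\in V_t+V$,
$$2B\ge\sum_s|Y_s|\ge\int_0^\infty|V_t+V|\,dt\ge\frac d2|\mathcal W|.\qquad∎$$

**Remark 1.** Every $E_n$ extends to an invariant only if $\chi=0$ on all interior quadruples. This is the Sidon condition of [1] for the open channels, and under it no correction is needed. The Sidon plans of [1] have $\dim\mathcal A=N\sim1/(2\eta)$, so the dimension bound is sharp up to a constant factor.

## IV. Energy Decoupling of Finite Order

### A. Conditions for Orders Two and Three

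**Lemma 6.** *Every plan is decoupled to order 2. A plan is decoupled to order 3 if the last entry and the mismatch of a quadruple determine its transfer vector.*

*Proof.* We may assume $N\ge2$. Let $G>0$ be the smallest gap between channels. If $|x_1-y_2|=|x_2-y_1|<G$ or $|x_2-y_2|=|x_1-y_1|<G$, then $\chi=0$. By (2),
$$\chi(p)\ne0\quad\Longrightarrow\quad|\Omega(p)|\ge2G^2. \tag{14}$$
Set $f_1=H_n$ and $f_2=2g\chi_n/\Omega$, with $f_2=0$ where $\chi_n=0$. These kernels are bounded and satisfy (7).

Now let $p$ have six entries, and let $A$ be a positive three-element block with $\omega_A\in\mathcal W$. Let $r_A$ be the quadruple formed by $A$ and the last entry $\omega_A$. Form $r'_A$ in the same way from $A^c$ with reversed signs. Then $\Omega(p)=\Omega(r_A)-\Omega(r'_A)$. Since $f_2(\bar r)=f_2(r)$, equation (6) is solved by
$$f_3(p)=2g\sum_A\frac{f_2(r_A)-f_2(r'_A)}{\Omega(r_A)-\Omega(r'_A)}.$$

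The pairs of quadruples with equal last entries and different transfer vectors form a compact set. By hypothesis, the denominator does not vanish there, so it is bounded away from zero. If the transfer vectors agree, the quotient is either zero or $-2g\chi_n/(\Omega(r_A)\Omega(r'_A))$, which is bounded by (14). Thus $f_3$ is bounded. ∎

### B. Example: One Band and $N-1$ Narrow Channels

We place narrow channels so that the squares of their frequencies are equally spaced. FWM is present, but the mismatch identifies the channels that take part in it.

**Lemma 7.** *For every $N\ge2$, there is an $N$-channel plan with $\eta\ge1/\sqrt{12N}$ that is decoupled to order 3.*

*Proof.* Start with the band $[0,1/2]$ and the tones
$$t_i=\sqrt{\tau+i},\qquad 1\le i\le N-1.$$
Choose $\tau\in[2N,2N+1]$ so that $t_a+t_b=t_c+t_d$ only when $\{a,b\}=\{c,d\}$. This excludes finitely many values. Indeed, each equation is analytic in $\tau>0$, and the expansion at infinity shows that it holds identically only if $a+b=c+d$ and $a^2+b^2=c^2+d^2$.

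We first check the condition of Lemma 6 for this degenerate plan. Sums of two frequencies containing zero, one or two tones lie in the respective disjoint sets
$$[0,1],\qquad[\sqrt{2N},\sqrt{3N}+1/2],\qquad[2\sqrt{2N},\infty).$$
Both sides of a quadruple thus contain the same number of tones. If this number is zero or two, then $\chi=0$ and $|\Omega|\le1/8$. Otherwise the quadruple is $(t_l,\omega;t_i,\omega')$, up to order within each side, and
$$\Omega=l-i+\omega^2-\omega'^2,\qquad|\omega^2-\omega'^2|\le1/4.$$

The integer nearest to $\Omega$ is therefore zero if $\chi=0$, and equals $l-i\ne0$ otherwise. Consider the second case. If the last entry is $t_i$, it determines $i$ and hence $l$. If the last entry is $\omega'$, then $\Omega$ determines $\omega\ge0$, and hence $t_l-t_i=\omega'-\omega$. Together with $t_l^2-t_i^2=l-i$, this determines both tones. In either case $\chi$ is determined.

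Finally, widen each tone to $[t_i-\varepsilon,t_i]$. If the condition failed along a sequence $\varepsilon\to0$, a convergent subsequence of violations with fixed channel indices would give a violation for the tones. The condition thus holds for small $\varepsilon$. The resulting plan has $|\mathcal W|\ge1/2$ and $B\le\sqrt{3N}$. ∎

### C. Spectral Efficiency with Arbitrary Widths

Let $\eta_K(N)$ be the supremum of $\eta$ over the $N$-channel plans that are decoupled to order $K$. Let $\eta_K^{\rm eq}(N)$ be the supremum over those with equal widths.

**Theorem 8.** *Consider the model (1), and let $N\ge2$ and $\ell=\ln(1+8N^4)$. Then $\eta_2(N)=\eta_2^{\rm eq}(N)=1$, and*
$$\frac1{\sqrt{12N}}\le\eta_3(N)\le\frac6N+\sqrt{\frac{12\ell}N}, \tag{15}$$
$$\frac{1-o(1)}{2N}\le\eta_K(N)\le\frac{6+\sqrt{24\ell}}N,\qquad K\ge4. \tag{16}$$

*Proof.* The lower bounds follow from Lemmas 6 and 7 and the Sidon plans of [1].

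For the upper bounds, take a plan decoupled to order $K\ge3$. Lemmas 3 and 4 apply with $f_1=H_n$ for every $n$, and give identities between transfer vectors. These are unaffected by affine changes of frequency, so we may assume $\mathcal W\subset[0,1]$ and $B=1$. We may also assume $\eta\ge1/N$. The widest channel $[e,e+w]$ then has $w\ge N^{-2}$.

*Step 1) Every gap is at least $\varepsilon=N^{-4}/4$.* Suppose that interior points $x<x+d$ lie in different channels, with $d<w^2/4$. Either $x>e$ or $x+d<e+w$, and by reflection we may assume the former. Put $u=\sqrt{d(x-e)}<w/2$. The quadruples
$$(e+d,x;x+d,e),\qquad(e+u,e+u;e+2u,e)$$
have equal mismatch, but only the second has $\chi=0$. This contradicts Lemma 3 with $m=m'=1$.

*Step 2) Counting mixing products.* Let $e_i=\min\mathcal W_i$. For $i\ne l$, let $d_{il}=e_l-e_i$ and
$$X_{il}=\{\omega\in\mathcal W^\circ\setminus\mathcal W_i:\ \omega+d_{il}\in\mathcal W^\circ\setminus\mathcal W_l\}.$$
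The $N$ translates $\mathcal W+e_i$ lie in $[0,2]$, so the Cauchy–Schwarz inequality gives
$$\sum_{i,l}|(\mathcal W+e_i)\cap(\mathcal W+e_l)|\ge(N\eta)^2/2.$$
The diagonal terms sum to $N\eta$. Each other term is at most $|X_{il}|+|\mathcal W_i|+|\mathcal W_l|$. Hence
$$\sum_{i\ne l}|X_{il}|\ge(N\eta)^2/2-3N\eta. \tag{17}$$

*Step 3) Bounding the overlap of the mismatches.* Each $\omega\in X_{il}$ gives a quadruple $(e_l,\omega;\omega+d_{il},e_i)$ with
$$\Omega=-2d_{il}(\omega-e_i),\qquad\chi_l>0,\qquad\chi_i<0.$$
Let $\Lambda_{il}$ be the set of these mismatches. It has measure $2|d_{il}||X_{il}|$ and lies in $[-2|d_{il}|,2|d_{il}|]$.

Suppose that two such quadruples have equal mismatch. Move their first entries slightly into their channels, and restore equality by changing $\omega$ in one of them. This is possible because $d_{il}\ne0$. The third entries are adjusted to keep the lists balanced. If the last entries agree, Lemma 3 shows that the transfer vectors agree.

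If $K\ge4$, also move the last entry of the second quadruple into its channel before restoring equality. After exchanging the sides of that quadruple, Lemma 4 with $m=2$ gives the same conclusion for arbitrary last entries.

A transfer vector of a quadruple has at most two positive and two negative coordinates. Each real number therefore belongs to at most $\mu$ sets $\Lambda_{il}$, where $\mu=2N$ for $K=3$ and $\mu=4$ for $K\ge4$. Using $|d_{il}|\ge\varepsilon$, we obtain
$$\frac23\sum_{i\ne l}|X_{il}|\le\sum_{i\ne l}\int_{\Lambda_{il}}\frac{ds}{|s|+\varepsilon}\le\mu\int_{-2}^2\frac{ds}{|s|+\varepsilon}=2\mu\ell.$$
With (17), this gives $N\eta\le6+\sqrt{6\mu\ell}$, which proves (15) and (16). ∎

### D. Spectral Efficiency with Equal Widths

We return to the equal widths of [1]. A set of integers is a Sidon set if $a+b=c+d$ has only the solutions with $\{a,b\}=\{c,d\}$. Bose's construction [12] and the prime number theorem give Sidon sets with $n$ elements in an interval of length $(1+o(1))n^2$. The construction below adapts the reflected Sidon sets of Erdős and Freud [13]. The last step of the converse is the counting argument of Erdős and Turán [14], which is also used in [1].

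**Theorem 9.** *For the model (1),*
$$\liminf_{N\to\infty}N\eta_3^{\rm eq}(N)\ge\frac23,\qquad\qquad\lim_{N\to\infty}N\eta_K^{\rm eq}(N)=\frac12\quad\text{for }K\ge10.$$

*Proof.* *Order 3.* Take a Sidon set $\mathcal M\subset\{m+1,\dots,3m\}$ with $\lceil N/2\rceil+3$ elements, where $m=(1+o(1))N^2/8$. Each positive difference occurs at most once. After deleting three elements, we may thus assume that all positive differences are at least 4. Center channels of width $W<1/2$ at the points of $\mathcal M\cup(-\mathcal M)$.

Since $2W<1$, the centers of the channels in any quadruple form a balanced list. The sets $\mathcal M+\mathcal M$, $\mathcal M-\mathcal M$ and $-\mathcal M-\mathcal M$ are disjoint. Hence, if the last entry lies in the channel at $\pm a$ with $a\in\mathcal M$, either $\chi=0$ or the centers are $(b,-b;a,-a)$, up to order within each side, for some $b\in\mathcal M\setminus\{a\}$. Put $b=a$ when $\chi=0$. In both cases,
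$$|\Omega-2(b^2-a^2)|\le4\left(\frac{3m}2+\frac1{16}\right)<7m.$$
Distinct values of $2b^2$ differ by more than $16m$. The last entry and $\Omega$ thus determine $b$, and hence $\chi$.

Delete one channel if $N$ is odd, and apply Lemma 6. Since $B\le6m+1$, letting $W\to1/2$ gives $N\eta=N^2W/B\ge2/3-o(1)$.

*Orders $K\ge10$.* The Sidon plans of [1] achieve the limit. For the converse, scale the widths to 1, so that $N\eta=N^2/B$. We may assume $4\le N\le B\le2N^2$. We claim that any four interior quadruples satisfy
$$\Big|\sum_{i=2}^5\Omega(p_i)\Big|<\frac B2\quad\Longrightarrow\quad\sum_{i=2}^5\chi(p_i)=0. \tag{18}$$
After a small perturbation and, if needed, an exchange of all sides, their total mismatch $s$ lies in $(0,B/2)$. Let $e=\min\mathcal W$, let $y$ be the center of the last channel, and put $u=s/(2(y-e))<1/2$. The quadruple $p_1=(e+u,y;y+u,e)$ has mismatch $-s$ and $\chi=0$. Lemma 4 with $m=5$ proves (18).

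Let $R$ be the set of transfer vectors of interior quadruples. Assign to each element of $R+R$ the total mismatch of one pair representing it. These numbers lie in $[-4B^2,4B^2]$, and by (18) they are at least $B/2$ apart. Thus $|R+R|\le16B+1$. All coordinates in $R$ belong to $\{-2,\dots,2\}$, so its affine dimension is at least $\log_5|R|$. Now (12) gives
$$|R|=O(N^2/\ln N). \tag{19}$$

The channel centers $c_i$ are at least 2 apart. Otherwise there are interior points $x$ and $x+d$ in different channels with $0<d<1$. Choose interior points $y$ and $y+d$ in the channel of $x$. Then $(y+d,x;x+d,y)$ has $|\Omega|<2$ and $\chi\ne0$. Together with three copies of $(y,y;y,y)$, it contradicts (18).

Among the pairs $(i,l)$ with $c_i<c_l$, call one *bad* if another pair $(i',l')$ satisfies
$$|(c_l-c_i)-(c_{l'}-c_{i'})|<2.$$
The spacing of the centers forces $i\ne i'$ and $l\ne l'$. There is then an interior quadruple with channels $(l,i';i,l')$, and it has $\chi_l>0>\chi_i$. Hence at most $4|R|$ pairs are bad. The differences $c_l-c_i$ of the remaining pairs are at least 2 apart.

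Apply the Cauchy–Schwarz inequality to the sum of the indicators of the intervals $[c_i,c_i+a]$:
$$\frac{N^2a^2}{B+a}\le\sum_{i,l}\max\{a-|c_l-c_i|,0\}\le Na+8|R|a+2\left(a+\frac{a^2}4\right).$$
Choosing $a=N^2/\sqrt{\ln N}$ and using (19), we obtain $B\ge(2-o(1))N^2$. ∎

## V. Conclusion

In a lossless dispersive fiber with a distributed brick-walls filter, the only conserved Volterra series with bounded kernels are combinations of the Hamiltonian, the momentum and the channel energies. Corrections of this type therefore cannot improve exact energy decoupling. For approximate decoupling with arbitrary widths, they raise the exponent of the filling efficiency from $-1$ to $0$ at order 2 and to $-1/2$ at order 3, and leave it unchanged from order 4 on.

The bounds in each of (15) and (16) differ by a factor of order $\sqrt{\log N}$. For equal widths, the exponent at order 3 and the first order at which $1/(2N)$ becomes optimal remain open. The classification does not cover $\beta_2=0$.

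## References

[1] J. García, H. Ghozlan, and G. Kramer, "Energy conservation in optical fibers with distributed brick-walls filters," *J. Lightw. Technol.*, vol. 36, no. 9, pp. 1626–1633, 2018.

[2] F. Forghieri, R. W. Tkach, A. R. Chraplyvy, and D. Marcuse, "Reduction of four-wave mixing crosstalk in WDM systems using unequally spaced channels," *IEEE Photon. Technol. Lett.*, vol. 6, pp. 754–756, 1994.

[3] V. E. Zakharov and A. B. Shabat, "Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media," *Sov. Phys. JETP*, vol. 34, pp. 62–69, 1972.

[4] H. Koch and D. Tataru, "Conserved energies for the cubic NLS in 1-d," arXiv:1607.02534.

[5] O. Pocovnicu, "Traveling waves for the cubic Szegő equation on the real line," arXiv:1001.4037.

[6] H. Ranocha and D. I. Ketcheson, "Conserving mass, momentum, and energy for the Benjamin-Bona-Mahony, Korteweg-de Vries, and nonlinear Schrödinger equations," arXiv:2512.16352.

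[7] R. Sun, "Long time behavior of the NLS-Szegő equation," arXiv:1904.09182.

[8] V. E. Zakharov and E. I. Schulman, "On additional motion invariants of classical Hamiltonian wave systems," *Physica D*, vol. 29, pp. 283–320, 1988.

[9] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, and T. Tao, "Sharp global well-posedness for KdV and modified KdV on $\mathbb R$ and $\mathbb T$," *J. Amer. Math. Soc.*, vol. 16, pp. 705–749, 2003.

[10] F. A. Berends and W. T. Giele, "Recursive calculations for processes with $n$ gluons," *Nucl. Phys. B*, vol. 306, pp. 759–808, 1988.

[11] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[12] R. C. Bose, "An affine analogue of Singer's theorem," *J. Indian Math. Soc.*, vol. 6, pp. 1–15, 1942.

[13] P. Erdős and R. Freud, "On sums of a Sidon-sequence," *J. Number Theory*, vol. 38, pp. 196–205, 1991.

[14] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, pp. 212–215, 1941.
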